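# Sharp Bounds under the Distributionally Enhanced Marginal Sensitivity Model with Several Unmeasured Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally enhanced marginal sensitivity model (deMSM) of Zhang, Xu and Tan restricts an unmeasured confounder by two density ratio constraints, one for treatment and one for outcome. We extend their sharp bounds to any number of confounders, each with its own two constraints. The new bounds reduce to theirs for one confounder. For several confounders and a nonconstant outcome, they are strictly tighter than those of deMSM applied to the confounders jointly. A formula in quantile losses can fail to exist for two confounders, but we prove that one emerges for many weak confounders, for every integrable outcome. We also give closed forms and a growth rate, and show that the symmetry between the two constraints is lost.

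## 1 Introduction

Suppose that we observe covariates $X$, a binary treatment $T$ and an outcome $Y=TY^1+(1-T)Y^0$, where $Y^0,Y^1$ are potential outcomes. The targets are $\mu^t=E(Y^t)$ and the average treatment effect (ATE) $\mu^1-\mu^0$. Under unmeasured confounding, these can only be bounded.

The marginal sensitivity model (MSM) of Tan (2006) limits how much a confounder changes the treatment odds, and its sharp bounds are due to Dorn and Guo (2023) and Tan (2024). Ding and VanderWeele (2016) and Zhang et al. (2025a) also restrict the outcome mean. In deMSM, Zhang et al. (2025b) restrict the outcome density instead, and prove that the sharp bounds are those of an MSM with implied parameters.

Often several variables are missing, and their strengths are assessed one at a time. One can merge them into a single confounder (compare Cinelli and Hazlett, 2020), or multiply separate bounding factors, as Smith et al. (2021) do for different biases. For deMSM, neither approach is sharp. We impose the two deMSM constraints on each of $m$ confounders and obtain:

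1. sharp bounds for every $m$, all nondegenerate parameters and every integrable outcome (Proposition 1), which contain the main result of Zhang et al. (2025b) as the case $m=1$;
2. a closed form, with a necessary and sufficient condition for its sharpness (Proposition 2);
3. the limit for many weak confounders, where a problem of dimension $2^m-1$ collapses to one equation in a scalar state variable (Proposition 3), and the growth rate for confounders of fixed strength (Proposition 4);
4. strict improvement over both approaches above (Proposition 5).

Several ideas have precedents. Binary extremal confounders appear in Dorn and Guo (2023), Zhang et al. (2025b) and Ohnishi (2026). Nested check losses appear in the longitudinal bounds of Tan (2025). Without outcome constraints, combining confounders is mathematically the composition problem of differential privacy (Kairouz et al., 2017; Dong et al., 2022). The outcome constraints add a difficulty, because the worst confounders for different outcome thresholds may be incompatible.

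## 2 Notations and related models

Assume that $0<P(T=1|X)<1$ and $E\{E(|Y|\mid T=t,X)\}<\infty$ for $t=0,1$. A sensitivity model is a set of distributions $Q$ of $(Y^0,Y^1,T,X,U)$ that reproduce the observed distribution and satisfy stated constraints. Its sharp upper bounds are
$$\nu^{1+}(X)=\sup_QE_Q(Y^1|T=0,X),\qquad \mu^{1+}=\sup_QE_Q(Y^1).$$
Lower bounds follow by changing $Y$ to $-Y$. Supplement Section I treats $\mu^0$ and ATE.

From now on we condition on $X$ and omit it. Write $E_1$ for expectation given $T=1$, and $S(y)=P(Y>y|T=1)$. Let
$$\rho_\tau(y,q)=\tau(y-q)_++(1-\tau)(q-y)_+,\qquad \rho^*(\tau)=\min_qE_1\rho_\tau(Y,q).$$
Replacing $S$ by $G\circ S$, for a Lipschitz distribution function $G$ on $[0,1]$, changes the mean by
$$\mathcal D(G)=\int\{G(S(y))-S(y)\}\,dy .$$
Since $\rho^*(\tau)=\int\min\{\tau S,(1-\tau)(1-S)\}\,dy$, a concave $G$ satisfies
$$\mathcal D(G)=\int_0^1\rho^*(1-p)\,\{-dG'(p)\}.\tag{1}$$

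MSM requires $dQ(Y^1|T=0)/dQ(Y^1|T=1)\in[\Lambda_1,\Lambda_2]$. Its sharp bound is
$$\nu^{1+}_{\rm MSM}(\Lambda_1,\Lambda_2)=E_1Y+(\Lambda_2-\Lambda_1)\rho^*(\tau),\qquad \tau=\frac{\Lambda_2-1}{\Lambda_2-\Lambda_1}.$$
The second term is $\mathcal D(G)$ for $G(p)=\min\{\Lambda_2p,\,1-\Lambda_1(1-p)\}$.

In deMSM, $(Y^0,Y^1)\perp T\mid U$ and
$$\frac{dQ(U|T=0)}{dQ(U|T=1)}\in[\Lambda_1,\Lambda_2],\qquad \frac{dQ(Y^1|U)}{dQ(Y^1|T=1)}\in[\Gamma_1,\Gamma_2].$$
Proposition 1 of Zhang et al. (2025b) states that the sharp bound is $\nu^{1+}_{\rm MSM}(\bar\Lambda_1,\bar\Lambda_2)$, where
$$\begin{aligned}\bar\Lambda_1&=1-\min\{(1-\Lambda_1)(1-\Gamma_1),\ (\Lambda_2-1)(\Gamma_2-1)\},\\ \bar\Lambda_2&=1+\min\{(1-\Lambda_1)(\Gamma_2-1),\ (\Lambda_2-1)(1-\Gamma_1)\}.\end{aligned}\tag{2}$$

## 3 Proposed sensitivity model and bounds

### 3.1 Multi-confounder deMSM

Let $U=(U_1,\dots,U_m)$, with components in arbitrary standard Borel spaces, and put $\bar U_j=(U_1,\dots,U_j)$. The multi-confounder deMSM (mdeMSM) assumes $(Y^0,Y^1)\perp T\mid U$ and, for each $j$,
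$$\lambda_j=\frac{dQ(U_j|T=0,\bar U_{j-1})}{dQ(U_j|T=1,\bar U_{j-1})}\in[\Lambda_{1j},\Lambda_{2j}],\qquad \omega_j=\frac{dQ(Y^1|T=1,\bar U_j)}{dQ(Y^1|T=1,\bar U_{j-1})}\in[\Gamma_{1j},\Gamma_{2j}].\tag{3}$$
These are the deMSM constraints on $U_j$, with the earlier confounders treated as covariates. They limit how the treatment odds and the outcome density change when $U_j$ is added to the adjustment set. No independence among confounders is assumed.

To avoid degenerate cases, we take $0<\Lambda_{1j}<1<\Lambda_{2j}<\infty$ and $0<\Gamma_{1j}<1<\Gamma_{2j}<\infty$. The parameters may depend measurably on $X$, with $\Lambda_{2j}$ and $1/\Lambda_{1j}$ bounded. We call confounder $j$ *symmetric with parameters* $(\Lambda,\Gamma)$ if $\Lambda_{2j}=1/\Lambda_{1j}=\Lambda$ and $\Gamma_{2j}=1/\Gamma_{1j}=\Gamma$.

Define $\bar\Lambda_{1j},\bar\Lambda_{2j}$ by (2), let $\bar\tau_j=(\bar\Lambda_{2j}-1)/(\bar\Lambda_{2j}-\bar\Lambda_{1j})$, and set
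$$\theta_j=\frac{1-\Lambda_{1j}}{\Lambda_{2j}-\Lambda_{1j}},\quad \theta_j'=\Lambda_{2j}\theta_j,\quad \alpha_j=\frac{\bar\Lambda_{1j}-\Lambda_{1j}}{\Lambda_{2j}-\Lambda_{1j}},\quad \beta_j=\frac{\bar\Lambda_{2j}-\Lambda_{1j}}{\Lambda_{2j}-\Lambda_{1j}}.$$
Then $1-\theta_j'=\Lambda_{1j}(1-\theta_j)$ and $0<\alpha_j<\theta_j<\beta_j<1$. Direct calculation gives
$$\alpha_j=\max\{\Gamma_{1j}\theta_j,\,1-\Gamma_{2j}(1-\theta_j)\},\qquad \beta_j=\min\{\Gamma_{2j}\theta_j,\,1-\Gamma_{1j}(1-\theta_j)\}.\tag{4}$$
Below, $\nu^{1+}$ and $\mu^{1+}$ refer to mdeMSM.

### 3.2 Population sharp bounds

Attach a number $q_v$ to each binary string $v$ of length less than $m$. Put $\eta_v=0$ for strings of length $m$. For $v$ of length $j-1$, define $\eta_v=\eta_v(y;q)$ by
$$\eta_v=\theta_j'\eta_{v1}+(1-\theta_j')\eta_{v0}+(\bar\Lambda_{2j}-\bar\Lambda_{1j})\,\rho_{\bar\tau_j}\!\Big(y+\frac{\Lambda_{2j}\eta_{v1}-\Lambda_{1j}\eta_{v0}}{\Lambda_{2j}-\Lambda_{1j}},\ q_v\Big).\tag{5}$$

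**Proposition 1 (Sharp bounds).** *The function $\eta_\emptyset(y;q)$ is convex in $q$, and*
$$\nu^{1+}=E_1Y+\min_qE_1\eta_\emptyset(Y;q),\qquad \mu^{1+}=E\{TY+(1-T)\nu^{1+}(X)\}.\tag{6}$$
*Both bounds are attained by binary confounders that are independent given $(T,X)$.*

For $m=1$, (6) is $E_1Y+(\bar\Lambda_2-\bar\Lambda_1)\rho^*(\bar\tau)$, the deMSM bound. For every $m$, any choice of $q$ gives a valid bound.

Probabilities of events need only a scalar recursion. Let $Z_j(p)$ be the interval of $z$ satisfying
$$\alpha_jp\le z\le\beta_jp,\qquad \alpha_j(1-p)\le\theta_j-z\le\beta_j(1-p).$$
Starting from $g_{m+1}(p)=p$, define
$$g_j(p)=\max_{z\in Z_j(p)}\Big\{\theta_j'\,g_{j+1}\Big(\frac z{\theta_j}\Big)+(1-\theta_j')\,g_{j+1}\Big(\frac{p-z}{1-\theta_j}\Big)\Big\}.\tag{7}$$
Always choosing the largest $z$ gives an explicit recursion, with $G_{m+1}(p)=p$:
$$G_j=\theta_j'\,G_{j+1}\circ A_j+(1-\theta_j')\,G_{j+1}\circ B_j,\tag{8}$$
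$$A_j(p)=\frac{\min\{\beta_jp,\ \theta_j-\alpha_j(1-p)\}}{\theta_j},\qquad B_j(p)=\frac{p-\theta_jA_j(p)}{1-\theta_j}.$$
All $g_j$ and $G_j$ are piecewise linear. Their derivatives are taken from the right.

**Proposition 2 (Events and closed forms).**

*(i) For any Borel set $C$, the sharp upper bound of $P(Y^1\in C|T=0)$ is $g_1\{P(Y\in C|T=1)\}$. Moreover,*
$$\mathcal D(G_1)\le\nu^{1+}-E_1Y\le\mathcal D(g_1).$$

*(ii) The first inequality is an equality for every outcome distribution if and only if*
$$\Lambda_{2j}G_{j+1}'\{A_j(p)\}\ge\Lambda_{1j}G'_{j+1}\{B_j(p)\}\quad\text{for all }j<m,\ 0<p<1.\tag{9}$$
*In that case $G_1=g_1$. If its slope drops by $w_i$ at the points $1-\tau_i$, of which there are at most $2^m-1$, then*
$$\nu^{1+}=E_1Y+\sum_iw_i\,\rho^*(\tau_i).\tag{10}$$

*(iii) Condition (9) holds if $\Lambda_{2j}/\Lambda_{1j}\ge\prod_{i>j}\bar\Lambda_{2i}/\bar\Lambda_{1i}$ for all $j<m$. It also holds, for every $m$, if all confounders are symmetric with the same $(\Lambda,\Gamma)$ and*
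$$2\Gamma\le1+\Lambda,\qquad 4\Gamma(1+\Lambda-\Gamma)\le(1+\Lambda)^2\bar\Lambda_1^2.\tag{11}$$

*(iv) If $m=2$ and the first condition in (iii) fails, no function $G$ satisfies $\nu^{1+}=E_1Y+\mathcal D(G)$ for every outcome distribution.*

We add two remarks. First, under (8) each confounder is a noisy indicator that the outcome exceeds its conditional $\bar\tau_j$-quantile given the earlier confounders. This is a version of the probabilistic bisection of Horstein (1963). Second, by (1) and part (iv), the sharp bound is in general not a fixed combination of quantile losses. The form of the deMSM bound thus breaks down already for two confounders.

### 3.3 Bounds for many confounders

The obstruction in Proposition 2(iv) disappears for many weak confounders. Fix $a,b>0$, put $\bar\sigma(p)=b\min(p,1-p)$, and consider
$$\psi_t=\max_{|s|\le\bar\sigma(p)}\Big\{as\,\psi_p+\tfrac12s^2\psi_{pp}\Big\},\qquad \psi(0,p)=p,\quad\psi(t,0)=0,\quad\psi(t,1)=1.\tag{12}$$
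Call a continuous solution on $[0,1]^2$ *regular* if $\psi_t,\psi_p,\psi_{pp}$ are continuous on $[0,1]\times(0,1)$, and $\psi_p$ and $\bar\sigma\psi_{pp}$ are bounded.

**Proposition 3 (Many weak confounders).**

*(i) Equation (12) has a unique regular solution, which is increasing and concave in $p$. The maximizer*
$$\sigma(t,p)=\min\{\bar\sigma(p),\ a\psi_p/|\psi_{pp}|\}$$
*is concave in $p$. If $a\ge3b$, then $\sigma=\bar\sigma$.*

*(ii) Let confounder $j$ be symmetric with parameters $(e^{a\epsilon_j},e^{b\epsilon_j})$, where $\epsilon_j=\epsilon_{j,m}>0$, $\sum_j\epsilon_j^2=1$ and $\max_j\epsilon_j\to0$ as $m\to\infty$. Then $g_1\to\psi(1,\cdot)$ uniformly, and there are distributions $Q_m$ in mdeMSM such that*
$$\sup_y\big|Q_m(Y^1>y|T=0)-\psi\{1,S(y)\}\big|\to0 .$$
*For every integrable outcome,*
$$\nu^{1+}\to E_1Y+\int_0^1\rho^*(1-p)\,\{-\psi_{pp}(1,p)\}\,dp.\tag{13}$$

Equation (12) describes the worst confounders for a single threshold. The main point is the concavity of $\sigma$. It gives $|\sigma_p|\le b$, which allows one set of confounders to serve all thresholds at once. The equation has the form of a constrained portfolio problem, with $\psi_p/|\psi_{pp}|$ as risk tolerance. Our proof is guided by comparison results for risk tolerance in unconstrained problems (Xia, 2011; Källblad and Zariphopoulou, 2017), but does not use them.

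For confounders of fixed strength, the bound is governed by a constrained growth rate of the kind introduced by Kelly (1956).

**Proposition 4 (Growth rate).** *Let all confounders be symmetric with fixed $(\Lambda,\Gamma)$, and put $M=\min(\Lambda,\Gamma)$. If $Y$ given $T=1$ is normal with standard deviation $\varsigma$, then as $m\to\infty$,*
$$\nu^{1+}=E_1Y+\varsigma\sqrt{2Rm}+O(1),\qquad R=\frac{\Lambda\log M+\log\{(1+\Lambda-M)/\Lambda\}}{1+\Lambda}.$$

### 3.4 Considerations in application of mdeMSM

With common parameters, the closed form (10) always holds for $m=2$. It holds for $m\le3$ when $\Lambda=\Gamma=2$, and for all $m$ when $(\Lambda,\Gamma)=(4,1.2)$. For two confounders with $\Lambda=\Gamma=2$, it reads
$$\nu^{1+}-E_1Y=\rho^*(5/6)+\tfrac38\rho^*(2/3)+\tfrac5{16}\rho^*(8/15).$$
For a normal outcome this is $0.51$ standard deviations. Merging the two confounders in deMSM gives $\frac{45}{16}\rho^*(4/5)$, or $0.79$ standard deviations.

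The weights and levels in (10) and (13) depend only on the sensitivity parameters. Each term has the form estimated by Tan (2024), although we do not study inference here. When (9) fails and $m$ is too large for (6), Proposition 2(i) still brackets the sharp bound.

The constraints (3) are needed along only one ordering of the confounders. If they are assumed along every ordering, our bounds remain valid, but we do not claim that they remain sharp.

## 4 Implications about deMSM

Multiplying the constraints (3) shows that $U$ satisfies deMSM with parameters $\Lambda_k^\Pi=\prod_j\Lambda_{kj}$ and $\Gamma_k^\Pi=\prod_j\Gamma_{kj}$, $k=1,2$. Let $\nu^{1+}_{\rm merge}$ be the resulting bound of Zhang et al. (2025b). Multiplying their implied parameters instead gives
$$\nu^{1+}_{\rm prod}=\nu^{1+}_{\rm MSM}\Big(\prod_j\bar\Lambda_{1j},\ \prod_j\bar\Lambda_{2j}\Big).$$

**Proposition 5 (Comparisons).**

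*(i) If $m\ge2$ and $Y$ is not constant given $T=1$, then $\nu^{1+}\le\nu^{1+}_{\rm prod}<\nu^{1+}_{\rm merge}$. The first inequality is strict when $S$ is continuous.*

*(ii) If $[\Lambda_{1j},\Lambda_{2j}]\subseteq[\Gamma_{1j},\Gamma_{2j}]$, exchanging these two intervals cannot decrease $\nu^{1+}$.*

First, the improvement can be arbitrarily large. In the setting of Proposition 3, $\sum_j\epsilon_j\to\infty$. Hence $\nu^{1+}_{\rm merge}$ tends to the essential supremum of $Y$ given $T=1$, whereas (13) is finite. In the setting of Proposition 4, the normal tail approximation shows that $\nu^{1+}_{\rm merge}$ and $\nu^{1+}_{\rm prod}$ grow as $\varsigma\sqrt{2cm}$, with $c=\log M$ and $c=\log\bar\Lambda_2$ respectively. In both cases $c/R\to\infty$ as $\Lambda\downarrow1$ with $\Gamma$ fixed.

Second, the symmetry of the deMSM bound in its two constraints is replaced by the inequality in part (ii), which can be strict. For example, $R\approx0.231$ at $(\Lambda,\Gamma)=(2,3)$, but $R\approx0.418$ at $(3,2)$. The smaller parameter is therefore more informative when it constrains the treatment.

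# Supplementary Material

## I Additional mdeMSM bounds

For $\mu^0$, constrain $dQ(Y^0|T=0,\bar U_j)/dQ(Y^0|T=0,\bar U_{j-1})$ to an interval $[\Gamma_{1j}',\Gamma_{2j}']$. All results then apply with the arms exchanged and treatment limits $(1/\Lambda_{2j},1/\Lambda_{1j})$.

When both outcomes are constrained, any law of $Y^1$ and any law of $Y^0$ that are separately attainable are jointly attainable, as shown in Section II.1. The sharp ATE bounds are therefore $\mu^{1-}-\mu^{0+}$ and $\mu^{1+}-\mu^{0-}$.

## II Proofs of main results

### II.1 Reduction to binary confounders

Let $y(w)$ be the $(1-w)$-quantile of $Y$ given $T=1$. A *design* is a law $\mathbb P$ of $(W,V_1,\dots,V_m)$ such that $W$ is uniform on $(0,1)$, the $V_j$ are independent Bernoulli$(\theta_j)$, and
$$\kappa_v(w)=\mathbb P(V_j=1\mid W=w,\bar V_{j-1}=v)\in[\alpha_j,\beta_j].$$
Kernels $\kappa_v$ in this range define a design exactly when $\mathbb E\{\kappa_v(W)|\bar V_{j-1}=v\}=\theta_j$ for all $v$.

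For a string $v$, let $L(v)=\prod_i\Lambda_{2i}^{v_i}\Lambda_{1i}^{1-v_i}$, and set $d\tilde{\mathbb P}=L(V)\,d\mathbb P$. Under $\tilde{\mathbb P}$, the $V_j$ are independent Bernoulli$(\theta_j')$, and the law of $W$ given $V$ is unchanged. The *distortion* of the design is $G(p)=\tilde{\mathbb P}(W\le p)$.

**Lemma S1.** *The laws of $Y^1$ given $T=0$ allowed by mdeMSM are exactly the laws of $y(W)$ under $\tilde{\mathbb P}$, over all designs. The corresponding survival function is $G\circ S$.*

**Proof.** Take $Q$ in the model and work given $T=1$. Put $s_j=(\lambda_j-\Lambda_{1j})/(\Lambda_{2j}-\Lambda_{1j})\in[0,1]$. Given $(Y,U)$, draw independent $V_j\sim{\rm Bernoulli}(s_j)$. Since $E_1(s_j|\bar U_{j-1})=\theta_j$, the $V_j$ are marginally independent Bernoulli$(\theta_j)$.

By Bayes' rule, $\omega_j$ is the density of $U_j$ given $(Y,\bar U_{j-1})$ relative to its law given $\bar U_{j-1}$. Integrating $s_j$ and $1-s_j$ against $\omega_j$ and using (4) gives
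$$E_1(s_j|Y,\bar U_{j-1})\in[\alpha_j,\beta_j],\quad\text{equivalently}\quad E_1(\lambda_j|Y,\bar U_{j-1})\in[\bar\Lambda_{1j},\bar\Lambda_{2j}].\tag{S1}$$
Given $\bar U_{j-1}$, the vector $\bar V_{j-1}$ is independent of $(Y,U)$. Hence $V_j=1$ has probability in $[\alpha_j,\beta_j]$ given $(Y,\bar V_{j-1})$. Generate a uniform $W$ with $Y=y(W)$ from $Y$ and independent noise. This yields a design. Finally, $E_1\{L(V)|Y,U\}=\prod_j\lambda_j$, so for bounded $f$,
$$E_Q\{f(Y^1)|T=0\}=E_1\Big\{f(Y)\prod_j\lambda_j\Big\}=\tilde{\mathbb E}f\{y(W)\}.$$

Conversely, take a design. Give $T$ its observed law. Let the $U_j$ be independent Bernoulli$(\theta_j)$ given $T=1$, and independent Bernoulli$(\theta_j')$ given $T=0$. Given $U=v$ and either value of $T$, draw $Y^1$ from the law of $y(W)$ given $V=v$. Draw $Y^0$ independently from the observed control distribution.

This reproduces the observed law, and $\lambda_j\in\{\Lambda_{1j},\Lambda_{2j}\}$. Conditioning on $V_j$ multiplies the density of $W$ by $\kappa_v/\theta_j$ or $(1-\kappa_v)/(1-\theta_j)$. Both lie in $[\Gamma_{1j},\Gamma_{2j}]$ by (4), and these bounds pass to $y(W)$. The last assertion holds because $\{y(W)>y\}=\{W<S(y)\}$ almost surely. ∎

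**Simultaneous attainment.** The law of $(T,U)$ just constructed does not depend on the design. With the arms exchanged, the analogue of $\theta_j$ is $1-\theta_j'$, so the construction gives the same law with $U_j$ relabelled as $1-U_j$. We may therefore draw $Y^1$ and $Y^0$ independently given $U$, each from its own design. This proves the claim in Section I.

**Two facts.** We have $\Lambda_{2j}\kappa_v+\Lambda_{1j}(1-\kappa_v)\in[\bar\Lambda_{1j},\bar\Lambda_{2j}]$. Conditioning successively gives
$$\prod_j\bar\Lambda_{1j}\le G'(w)=\mathbb E\{L(V)|W=w\}\le\prod_j\bar\Lambda_{2j}.\tag{S2}$$
Next, for a set $J\subseteq(0,1)$, put $p_j=\mathbb P(W\in J|\bar V_j)$ and $z_j=\mathbb P(W\in J,V_j=1|\bar V_{j-1})$. Then
$$z_j\in Z_j(p_{j-1}),\qquad p_j=\begin{cases}z_j/\theta_j,&V_j=1,\\(p_{j-1}-z_j)/(1-\theta_j),&V_j=0,\end{cases}\qquad \tilde{\mathbb P}(W\in J)=\tilde{\mathbb E}p_m.\tag{S3}$$
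Every choice of $z_j\in Z_j(p_{j-1})$ is feasible: take $\kappa_v=z_j/p_{j-1}$ on $J$ and $\kappa_v=(\theta_j-z_j)/(1-p_{j-1})$ off $J$.

We write $F_v$ for the distribution function of $W$ given $\bar V_{j-1}=v$. It is continuous and strictly increasing.

### II.2 Proof of Proposition 1

Let $\mathcal K$ be the set of conditional laws $k(w,\cdot)$ of $V$ given $W=w$ for which all $\kappa_v\in[\alpha_j,\beta_j]$. In terms of prefix probabilities, the constraints are $\alpha_jk(w,v)\le k(w,v1)\le\beta_jk(w,v)$. Thus $\mathcal K$ is convex and weak* compact in $L^\infty$. The maps
$$\Phi(k)=\mathbb E\{y(W)L(V)\},\qquad c_v(k)=\mathbb E\{1(\bar V_{j-1}=v)(V_j-\theta_j)\}$$
are linear and continuous. Designs are the elements with $c=0$. By Lemma S1, $\nu^{1+}=\max_{c=0}\Phi$, and the maximum is attained.

The origin is interior to the convex set $c(\mathcal K)$. Indeed, for any vector $d\ne0$, take $\kappa_v\equiv\beta_j$ if $d_v>0$ and $\kappa_v\equiv\alpha_j$ otherwise. This gives $d^\top c>0$. The concave function $x\mapsto\max_{c=x}\Phi$ therefore has a supergradient at $0$, and
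$$\nu^{1+}=\min_d\max_{\mathcal K}\,(\Phi-d^\top c).$$
Write $d_v=L(v)(\Lambda_{2j}-\Lambda_{1j})q_v$. Telescoping $L(V)$ gives
$$\Phi-d^\top c=E_1Y+\mathbb E\sum_jL(\bar V_{j-1})(\Lambda_{2j}-\Lambda_{1j})(V_j-\theta_j)\{y(W)-q_{\bar V_{j-1}}\}.$$
We maximize separately for each $W$, by backward induction on $v$. With $y=y(W)$, the optimal remaining sum divided by $L(v)$ satisfies
$$\eta_v=\max_{\alpha_j\le\kappa\le\beta_j}\big\{(\Lambda_{2j}-\Lambda_{1j})(\kappa-\theta_j)(y-q_v)+\kappa\Lambda_{2j}\eta_{v1}+(1-\kappa)\Lambda_{1j}\eta_{v0}\big\}.$$
The maximand is affine in $\kappa$, and evaluating it at the endpoints gives (5). The same display shows inductively that $\eta_v$ is convex in $q$. This proves the first formula in (6).

To integrate over $X$, we use the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). It gives a measurable maximizer for a function that is measurable in $x$ and continuous in $k$, over a measurable, nonempty, compact-valued correspondence into a separable metrizable space. Here the designs lie in a fixed compact metrizable set and have closed graph in the sensitivity parameters, so the theorem applies. Taking limits of dyadic averages in $w$ gives a version that is jointly measurable in $(x,w)$. Lemma S1 then provides one $Q$ attaining $\nu^{1+}(X)$ almost surely, and (S2) ensures integrability. ∎

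### II.3 Proof of Proposition 2

**Part (i).** The first claim follows by backward induction from (S3), with $J=\{w:y(w)\in C\}$. In particular, every distortion is at most $g_1$, which gives the upper inequality.

For the lower inequality, set $\kappa_v(w)=\beta_j$ if $F_v(w)\le1-\bar\tau_j$, and $\kappa_v(w)=\alpha_j$ otherwise. This is a design, since $(1-\bar\tau_j)\beta_j+\bar\tau_j\alpha_j=\theta_j$. For every $J=(0,p]$, it has $z_j=\theta_jA_j(p_{j-1})$. Its distortion is therefore $G_1$.

**Part (ii).** By induction, each $g_j$ is concave, because (7) maximizes a jointly concave function over a convex set. The derivative in $z$ of the maximand is
$$\Lambda_{2j}g_{j+1}'(z/\theta_j)-\Lambda_{1j}g'_{j+1}\{(p-z)/(1-\theta_j)\}.\tag{S4}$$
Clearly $g_m=G_m$. Suppose $g_{j+1}=G_{j+1}$. For all but finitely many $p$, the right endpoint of $Z_j(p)$ is optimal exactly when the inequality in (9) holds at $p$. By continuity of the functions and right-continuity of their derivatives, $g_j=G_j$ if and only if (9) holds at stage $j$.

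Thus (9) implies $g_1=G_1$, and part (i) and (1) give (10). The number of kinks at most doubles and increases by one at each stage.

Conversely, equality for all Bernoulli outcomes gives $g_1=G_1$. If $g_j=G_j$, then
$$g_j\ge\theta_j'\,g_{j+1}\circ A_j+(1-\theta_j')\,g_{j+1}\circ B_j\ge G_j=g_j.$$
Since $g_{j+1}\ge G_{j+1}$ and $A_j$ is onto, this forces $g_{j+1}=G_{j+1}$. Hence (9) holds at every stage.

**Part (iii).** The first condition suffices by (S2), applied to $G_{j+1}$.

Under (11), we have $\Gamma<\Lambda$ and $\theta=1/(1+\Lambda)$, with $\alpha=\theta/\Gamma$ and $\beta=\Gamma\theta\le1/2$. Also $2\sqrt{\beta(1-\beta)}\le\bar\Lambda_1$. Moreover $A(p)=\min\{\Gamma p,\,1-(1-p)/\Gamma\}$. The slopes of $B$ lie in $[1/\Gamma,\Gamma]$, so $A(B(p))\ge p$.

Let $\kappa(p)=\beta$ for $p<1-\bar\tau$ and $\kappa(p)=\alpha$ otherwise, and define
$$\mathcal Th=\Lambda\kappa\;h\circ A+\Lambda^{-1}(1-\kappa)\;h\circ B.$$
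Suppose (9) holds at all stages after $j$. Then $h=G_{j+1}'=\mathcal T^{m-j}1$ is positive and nonincreasing. Since $\mathcal T$ is a positive operator and $\mathcal T1\ge\bar\Lambda_1$, we have $\mathcal Th\ge\bar\Lambda_1h$.

Put $x=\sqrt{\beta/(1-\beta)}\le1$. We claim that $h(p)\le\Lambda x\,h(A(p))$ on $(0,1)$. This holds near $0$, where $h$ is constant, because $(\Lambda x)^2\ge\Lambda^2\theta/(1-\theta)=\Lambda$. If it holds at $B(p)$, then
$$h(B(p))\le\Lambda x\,h(A(B(p)))\le\Lambda x\,h(p).$$
Consequently, with $\kappa=\kappa(p)$,
$$\Lambda\kappa\,h(A(p))\ge\{\bar\Lambda_1-(1-\kappa)x\}\,h(p)\ge\kappa\,h(p)/x.$$
The last step uses $\kappa/x+(1-\kappa)x\le2\sqrt{\beta(1-\beta)}$. So the claim holds at $p$. The iterates of $B$ tend to $0$, so it holds everywhere. Finally $h(B(p))\le\Lambda^2x^2h(A(p))\le\Lambda^2h(A(p))$, which is (9) at stage $j$.

**Part (iv).** Bernoulli outcomes force $G=g_1$. An optimal design for a uniform outcome would then have distortion $g_1$. Hence $z(p)=\mathbb P(W\le p,V_1=1)$ would maximize (7) at $j=1$ for every $p$.

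The function $g_2$ has slope $\bar\Lambda_{22}$ before $p^\circ=1-\bar\tau_2$ and slope $\bar\Lambda_{12}$ after it. Consider the interval of $p<p^\circ$ with $A_1(p)>p^\circ$. There (S4) is positive for $z<\theta_1p^\circ$. For $z>\theta_1p^\circ$, it equals $\Lambda_{21}\bar\Lambda_{12}-\Lambda_{11}\bar\Lambda_{22}<0$. Thus $z(p)=\theta_1p^\circ$ on this interval, contradicting $z'\ge\alpha_1>0$. ∎

### II.4 Proof of Proposition 3

We construct the curvature $\gamma=-\psi_{pp}/\psi_p$ by a discretization that keeps the maximizer exactly concave. Let
$$H(p,\gamma)=\max_{0\le s\le\bar\sigma(p)}(as-\gamma s^2/2),\qquad K(p,\gamma)=\gamma H(p,\gamma).$$
The maximizer $s^*(p,\gamma)$ is $\min\{\bar\sigma,a/\gamma\}$ for $\gamma>0$, and $\bar\sigma$ otherwise. Both functions are $C^1$ in $\gamma$, with
$$\partial_\gamma H=-s^{*2}/2\le0,\qquad\partial_\gamma K=s^*(a-\gamma s^*)\ge0.$$
For $\gamma\ge0$, $H$ is $ab$-Lipschitz in $p$, and
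$$as^*/2\le H\le a\bar\sigma,\qquad 0\le K\le a^2/2.\tag{S5}$$
If $s^*<\bar\sigma$, then $H=as^*/2$ and $K=a^2/2$.

**Step 1: a monotone system.** Let $N$ be a multiple of $4$. For unknowns $\gamma_1(t),\dots,\gamma_{N-1}(t)$, write $H_i,K_i,\sigma_i$ for $H,K,s^*$ at $(i/N,\gamma_i)$. Set these to zero for $i=0,N$. Solve
$$\dot\gamma_i=N(f_{i-1}-f_i),\qquad \gamma_i(0)=0,\qquad f_i=N(H_{i+1}-H_i)-K_{i+1}\quad(0\le i<N).$$
The right side is $C^1$, and its Jacobian has nonnegative off-diagonal entries. The vector $\dot\gamma$ solves the linear system with this Jacobian as coefficient matrix. It is nonnegative at $t=0$, because $H_i=a\bar\sigma(i/N)$ is then concave in $i$ and $K_i=0$. Hence $\dot\gamma\ge0$ and $\gamma\ge0$ throughout. By (S5), the solution exists for all $t$, and
$$ab\ge f_0\ge f_1\ge\dots\ge f_{N-1}\ge-ab.\tag{S6}$$

We claim that $2\sigma_i\ge\sigma_{i-1}+\sigma_{i+1}$. If $\sigma_i=\bar\sigma(i/N)$, this follows from the concavity of $\bar\sigma$. Otherwise $K_i=a^2/2\ge K_{i+1}$, so $f_{i-1}\ge f_i$ implies $2H_i\ge H_{i-1}+H_{i+1}$. By (S5),
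$$a\sigma_i=2H_i\ge H_{i-1}+H_{i+1}\ge a(\sigma_{i-1}+\sigma_{i+1})/2,$$
which proves the claim.

**Step 2: compactness.** From (S5) and (S6),
$$N|H_{i+1}-H_i|\le ab+a^2/2,\qquad N^{-1}\sum_i|\gamma_i(t')-\gamma_i(t)|\le2ab\,|t'-t|.\tag{S7}$$
For each $t\le1$, some $i/N\in[1/4,3/4]$ therefore has $\gamma_i\le4ab$. At that point $\sigma_i\ge c:=\min\{b/4,1/(4b)\}$. Concavity then gives, for all $i$,
$$\sigma_i\ge c\min(i/N,1-i/N),\qquad \gamma_i\le\frac a{\sigma_i}\le\frac a{c\min(i/N,1-i/N)}.\tag{S8}$$

On compact subintervals of $(0,1)$, the $\gamma_i$ are thus bounded, and $\partial_\gamma H$ is bounded away from zero on their range. By the first part of (S7), the piecewise linear interpolants of $\gamma_i$ are locally Lipschitz in $p$, uniformly in $N$ and $t$. Averaging over short intervals and using the second part of (S7) shows that they are also locally equicontinuous in $t$.

Put $\ell_i(t)=\int_0^tf_i$. Then $|\dot\ell_i|\le ab$ and $N(\ell_{i-1}-\ell_i)=\gamma_i$. By the Arzelà–Ascoli theorem, along a subsequence the interpolants converge locally uniformly on $[0,1]\times(0,1)$ to continuous functions $\gamma\ge0$ and $\ell$. These satisfy $\ell_p=-\gamma$, $\ell(0,\cdot)=0$ and $|\ell_t|\le ab$.

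The function $\sigma=s^*(p,\gamma)$ is concave in $p$. The function $\hat H=H(p,\gamma)$ is Lipschitz in $p$. Both tend to zero at $p=0,1$.

**Step 3: the equation.** Summing the definition of $f_i$ and passing to the limit gives
$$\int_p^{p'}\ell(t,w)\,dw=\int_0^t\Big\{\hat H(r,p')-\hat H(r,p)-\int_p^{p'}(\gamma\hat H)(r,w)\,dw\Big\}\,dr.$$
Hence, almost everywhere,
$$\ell_t=\hat H_p-\gamma\hat H,\qquad (e^\ell)_t=(e^\ell\hat H)_p.$$
Define $\psi(t,p)=\int_0^pe^{\ell(t,w)}dw$. Integrating the last identity gives
$$\psi(t,p)=p+\int_0^t(e^\ell\hat H)(r,p)\,dr.$$
Thus $\psi_p=e^\ell$, $\psi_{pp}=-\gamma\psi_p$, $\psi_t=\psi_p\hat H$ and $\psi(t,1)=1$. Since $\psi_p>0$, negative $s$ are never optimal in (12). So $\psi$ is an increasing, concave solution with maximizer $\sigma$. It is regular by (S8).

On the open set where $\sigma<\bar\sigma$, we have $-ab\le\ell_t=a(\sigma_p-a)/2$ almost everywhere, so $\sigma_p\ge a-2b$. Concavity gives $\sigma_p\le\sigma/p<b$ on the same set. The set is therefore empty if $a\ge3b$.

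**Step 4: the upper bound.** Write $\epsilon=\epsilon_j$ and $t_j=\sum_{i>j}\epsilon_i^2$. We have $\theta_j=\frac12+O(\epsilon)$ and $\theta_j'-\theta_j=a\epsilon/2+O(\epsilon^2)$. Both $\beta_j-\theta_j$ and $\theta_j-\alpha_j$ equal $b\epsilon/2+O(\epsilon^2)$.

For any design and $J=(0,p]$, write $z_j=\theta_jp_{j-1}+s_j\epsilon/2$. Then $|s_j|\le\{1+O(\epsilon)\}\bar\sigma(p_{j-1})$, and by (S3),
$$p_j-p_{j-1}=\frac{s_j\epsilon\,(V_j-\theta_j)}{2\theta_j(1-\theta_j)}.$$
Under $\tilde{\mathbb P}$, this increment has conditional mean $as_j\epsilon^2\{1+O(\epsilon)\}$ and conditional second moment $s_j^2\epsilon^2\{1+O(\epsilon)\}$.

For any regular solution, $\psi_t$ and $\bar\sigma^2\psi_{pp}$ are $O(\bar\sigma)$, so they are uniformly continuous on $[0,1]^2$. Taylor's theorem gives
$$\tilde{\mathbb E}\{\psi(t_j,p_j)|\bar V_{j-1}\}-\psi(t_{j-1},p_{j-1})=\epsilon^2\big\{as_j\psi_p+\tfrac12s_j^2\psi_{pp}-\psi_t+o(1)\big\}.\tag{S9}$$
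The derivatives are evaluated at $(t_j,p_{j-1})$, and the error is uniform over $j$, $p$ and designs. By (12), the braces are at most $o(1)$. Summing over $j$ gives $g_1(p)\le\psi(1,p)+o(1)$, uniformly in $p$.

**Step 5: one design for all thresholds.** Let $c_j=\min(\beta_j-\theta_j,\theta_j-\alpha_j)/b=\epsilon/2+O(\epsilon^2)$, and set
$$\kappa_v(w)=\theta_j+c_j\,\sigma_p\{t_j,F_v(w)\}.$$
Since $\sigma$ is concave and $0\le\sigma\le\bar\sigma$, we have $|\sigma_p|\le b$ and $\int_0^1\sigma_p\,dp=0$. These kernels therefore define a design. For every $J=(0,p]$ simultaneously, it has
$$z_j=\theta_jp_{j-1}+c_j\sigma(t_j,p_{j-1}).$$
The braces in (S9) are then $o(1)$, so the distortion $G^{(m)}$ of this design tends uniformly to $\psi(1,\cdot)$. Lemma S1 provides $Q_m$, and Step 4 gives $g_1\to\psi(1,\cdot)$.

The products $\prod_j\bar\Lambda_{2j}$ are bounded, because $\bar\Lambda_{2j}=1+O(\epsilon_j^2)$. By (S2), both $|G^{(m)}(p)-p|$ and $|g_1(p)-p|$ are at most a constant times $\min(p,1-p)$. Also $\int\min(S,1-S)\,dy<\infty$. Applying dominated convergence to
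$$\mathcal D(G^{(m)})\le\nu^{1+}-E_1Y\le\mathcal D(g_1)$$
and then using (1) proves (13).

For uniqueness, take any regular solution and let $\sum_j\epsilon_j^2=t$. Step 4 still applies. For a single $J$, (S3) allows $z_j=\theta_jp_{j-1}+c_js$, where $s$ is a maximizer in (12). Hence the solution at $(t,p)$ equals $\lim g_1(p)$, which does not depend on the solution chosen. ∎

### II.5 Proof of Proposition 4

We may take $Y$ standard normal. Here $\theta=1-\theta'=1/(1+\Lambda)$. Define
$$\varphi(\kappa)=\theta'\log\frac\kappa\theta+(1-\theta')\log\frac{1-\kappa}{1-\theta}.$$
This function vanishes at $\theta$, increases up to $\theta'$, and decreases afterwards. By (4), its maximizer on $[\alpha,\beta]$ is $\kappa^*=\min(\beta,\theta')=M\theta$, and $\varphi(\kappa^*)=R$.

For $J=(0,p]$, (S3) shows that $\log p_j$ and $\log(1-p_j)$ have bounded increments. Their conditional means under $\tilde{\mathbb P}$ are $\varphi(z_j/p_{j-1})$ and $\varphi\{(\theta-z_j)/(1-p_{j-1})\}$ respectively. Put $s=m^{-1/2}$ and $y_m=\sqrt{2Rm}$, and let $C$ denote constants free of $m$.

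**Upper bound.** For any design, Hoeffding's lemma gives
$$G(p)=\tilde{\mathbb E}p_m\le\tilde{\mathbb E}p_m^s\le C\exp\{s(\log p+mR)\}.$$
Since $S(y)\le e^{-y^2/2}$ for $y\ge0$, we get $G\{S(y_m+x)\}\le Ce^{-x\sqrt{2R}}$ for $x\ge0$. Integrating gives $\nu^{1+}\le y_m+C$.

**Lower bound.** Let $p^\circ=(\theta-\alpha)/(\kappa^*-\alpha)$. Use the design with $\kappa_v=\kappa^*$ when $F_v\le p^\circ$, and $\kappa_v=\alpha$ otherwise. The drift of $\log p_j$ is nonnegative, and equals $R$ when $p_{j-1}\le p^\circ$. The drift of $\log(1-p_j)$ is nonpositive, and equals $\varphi(\alpha)<0$ when $p_{j-1}\ge p^\circ$.

With $D=R/|\varphi(\alpha)|$, the process $\xi_j=\log p_j-D\log(1-p_j)$ therefore has bounded increments and drift at least $R$. Once $sD\le1$, we have $1-p_m\le e^{-s\xi_m}$, and Hoeffding's lemma gives
$$1-G(p)\le C(1-p)^{sD}\exp\{-s(\log p+mR)\}.$$
For $0\le y\le y_m$, we have $\log S(y)\ge-y^2/2-C\log m$, so
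$$1-G\{S(y)\}\le Ce^{-(y_m-y)\sqrt{R/2}}.$$
For $y<0$, the bound is $Ce^{-R\sqrt m-sDy^2/2}$, whose integral tends to zero. Thus
$$\nu^{1+}\ge y_m-\int_{-\infty}^{y_m}[1-G\{S(y)\}]\,dy\ge y_m-C.\qquad∎$$

### II.6 Proof of Proposition 5

**Part (i).** Inequality (S2) gives $\nu^{1+}\le\nu^{1+}_{\rm prod}$.

Suppose $S$ is continuous and equality holds. The distortion of an optimal design must then be the MSM distortion with parameters $(\prod_j\bar\Lambda_{1j},\prod_j\bar\Lambda_{2j})$. So (S2) is an equality at its upper end for $w<p^\circ$ and at its lower end for $w>p^\circ$, for some $p^\circ\in(0,1)$. For every $v$, this forces $\kappa_v=\beta_j$ below $p^\circ$ and $\kappa_v=\alpha_j$ above it, almost everywhere. The design condition at $j=2$ then requires $F_1(p^\circ)=F_0(p^\circ)=1-\bar\tau_2$. But $F_1(p^\circ)=A_1(p^\circ)>B_1(p^\circ)=F_0(p^\circ)$, a contradiction.

For the second inequality, let the $V_j$ be independent Bernoulli$(\theta_j)$. Put $L=L(V)$ and
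$$\Omega=\prod_j\Big(\frac{\kappa_j}{\theta_j}\Big)^{V_j}\Big(\frac{1-\kappa_j}{1-\theta_j}\Big)^{1-V_j},$$
with either all $\kappa_j=\beta_j$ or all $\kappa_j=\alpha_j$. Then $\mathbb EL=\mathbb E\Omega=1$, and $\mathbb E(L\Omega)$ equals $\prod_j\bar\Lambda_{2j}$ or $\prod_j\bar\Lambda_{1j}$ respectively.

We have $L\in[\Lambda_1^\Pi,\Lambda_2^\Pi]$ and $\Omega\in[\Gamma_1^\Pi,\Gamma_2^\Pi]$. Both are strictly interior when the $V_j$ are not all equal, which has positive probability for $m\ge2$. Hence each product of one of $L-\Lambda_1^\Pi$, $\Lambda_2^\Pi-L$ with one of $\Omega-\Gamma_1^\Pi$, $\Gamma_2^\Pi-\Omega$ has positive mean. Expanding these four means shows that $\mathbb E(L\Omega)$ lies strictly between the two values (2) computed from $(\Lambda^\Pi,\Gamma^\Pi)$. The distortion for $\nu^{1+}_{\rm merge}$ thus strictly exceeds that for $\nu^{1+}_{\rm prod}$ on $(0,1)$. As $Y$ is not constant, the inequality follows.

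**Part (ii).** The first half of the proof of Lemma S1 uses the constraints (3) only through $\lambda_j\in[\Lambda_{1j},\Lambda_{2j}]$ and (S1). Replacing the outcome constraints by (S1) therefore leaves $\nu^{1+}$ unchanged. Exchanging the two intervals preserves $(\bar\Lambda_{1j},\bar\Lambda_{2j})$, by (2), and widens the range of $\lambda_j$. In this equivalent formulation, the model can only grow. ∎
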